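# A Short Proof That the Lossless Battery Charging Problem Is Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhshi and Ostrowski proved that a lossless battery with time-independent capacities can be scheduled optimally in polynomial time, for linear prices of any sign. We give a short proof that uses no structural property of optimal schedules or vertices. The best attainable pairs of charge level and profit are kept as a list of line segments. Each period replaces a segment by the sides of two parallelograms, and counting endpoints and slopes bounds the list. The same recursion gives a shortest path reformulation and a perfect extended formulation, both of polynomial size.

**Keywords:** Energy Storage, Dynamic Programming, Shortest Path, Extended Formulation.

## 1 Introduction

A battery earns money by buying energy in some periods and selling it in others. It cannot do both at once, and when prices may be negative this restriction makes its scheduling nonconvex. With periods $\mathcal T=\{1,\dots,T\}$ and no leakage between them, the *lossless battery charging problem* is

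$$
\begin{aligned}
\max\quad & \sum_{t=1}^T (P_t^d d_t-P_t^c c_t) && && \text{(1a)}\\
\text{s.t.}\quad & s_t=s_{t-1}+c_t-d_t && \forall t\in\mathcal T, && \text{(1b)}\\
& s_0=S_{\rm init}, && && \text{(1c)}\\
& s_T=S_{\rm final}, && && \text{(1d)}\\
& \underline S\le s_t\le \overline S && \forall t\in\mathcal T, && \text{(1e)}\\
& 0\le c_t\le \overline C u_t,\quad 0\le d_t\le \overline D v_t && \forall t\in\mathcal T, && \text{(1f)}\\
& u_t+v_t=1,\quad u_t,v_t\in\{0,1\} && \forall t\in\mathcal T. && \text{(1g)}
\end{aligned}
$$

Table 1 lists the notation. The data are rational, with $\overline C,\overline D\ge0$ and $\underline S\le\overline S$. Nothing is assumed about the signs or the order of the prices.

**Table 1.** Notation for problem (1).

| Parameters | | Variables | |
|---|---|---|---|
| $S_{\rm init},S_{\rm final}$ | first and last charge level | $s_t$ | level after period $t$ |
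| $\underline S,\overline S$ | bounds on the level | $c_t,d_t$ | energy bought and sold |
| $\overline C,\overline D$ | charge and discharge limits | $u_t$ | charging mode indicator |
| $P_t^c,P_t^d$ | buying and selling prices | $v_t$ | discharging mode indicator |

Bakhshi and Ostrowski [1] proved that (1) is solvable in polynomial time and gave an extended formulation of its convex hull. They cut a vertex at the periods where the battery is full or empty, and show by perturbation that each piece has at most one partial action. They then enumerate the possible partial amounts, optimize each piece in one graph, and join the pieces in a second graph. This method goes back to work on lot sizing, such as that of Florian and Klein [2].

The other proofs we know also begin with the vertices. Wolsey and Yaman [3] and Bansal and Günlük [4, 5] characterize the extreme points of warehouse problems and build their algorithms on these characterizations. A compact version of the argument for batteries is given by Morales [6, Section 2.2]. It fixes the modes, proves the statement about partial actions, and deduces the possible levels by working forward from one full or empty period and backward from the next. A network over these levels then solves the problem.

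Our proof omits this analysis. It has no vertices, no perturbation of schedules, no cutting of the horizon and no enumeration of partial amounts. It is one forward induction, based on the fact that every point of a parallelogram lies on or below one of its sides, followed by a count.

The ingredients are known. Chen, Hearn and Lee [7] build lot-sizing value functions from linear segments. Van den Heuvel and Wagelmans [8] show that a backward variant of that method can take exponential time, and adapt it to a polynomial special case. Girard [9] propagates exact storage value functions when costs are convex. Lemma 1 below is the standard rule for convolving two segments (see, e.g., [10]), and pruning a list by dominance is the idea of Nemhauser and Ullmann [11]. The numbers $b+i\overline C-j\overline D$ that we count also appear in the vertex-based proofs. Our contribution is the observation that this count bounds the list of segments directly, so that the vertex theory is not needed.

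Section 2 contains the whole proof of polynomial solvability. Section 3 recovers the shortest path and convex hull results from it. Section 4 discusses extensions and limits.

## 2 Reachable Sets and the Algorithm

We work in the plane, with the charge level as abscissa and the profit as height. A *segment* is the graph of an affine function on a compact interval. A single point counts as a segment of slope $0$. To *clip* a set is to intersect it with the strip $[\underline S,\overline S]\times\mathbb R$, and $Y+Z$ denotes $\{y+z: y\in Y,\ z\in Z\}$.

The action in period $t$ changes the pair (level, profit) by a point of one of the two segments

$$A_t^c=\{(x,-P_t^c x): 0\le x\le \overline C\},\qquad A_t^d=\{(x,-P_t^d x): -\overline D\le x\le 0\}.$$

Hence, ignoring (1d), the set $R_t$ of pairs attainable after $t$ periods satisfies

$$R_0=\{(S_{\rm init},0)\},\qquad R_t=\operatorname{clip}\big(R_{t-1}+(A_t^c\cup A_t^d)\big). \tag{2}$$

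Problem (1) asks for the highest point of $R_T$ with abscissa $S_{\rm final}$.

**Definition 1.** *A set $Y$ dominates a set $Z$ if every point of $Z$ equals, or lies vertically below, a point of $Y$. For segments $E$ and $A$, the sides of the (possibly degenerate) parallelogram $E+A$ are the segments $e+A$ and $E+a$, where $e$ is an endpoint of $E$ and $a$ is an endpoint of $A$.*

Domination is transitive. It is preserved by taking unions, by clipping both sets, and by adding the same set to both.

**Lemma 1.** *The union of the sides of $E+A$ dominates $E+A$.*

*Proof.* Let $E$ and $A$ be the graphs of $f$ on $I$ and $g$ on $J$. The points of $E+A$ with abscissa $s$ have heights $f(x)+g(s-x)$, with $x$ in the interval $I\cap(s-J)$. This affine function of $x$ is largest at an end of that interval. There, $x$ is an end of $I$ or $s-x$ is an end of $J$. □

### 2.1 Propagating Segments

Start with the list $\mathcal L_0=\{R_0\}$. For $t=1,\dots,T$, form $\mathcal L_t$ in two steps.

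(a) For every $E\in\mathcal L_{t-1}$, clip the sides of $E+A_t^c$ and of $E+A_t^d$, and list the nonempty results.

(b) Among listed segments that are vertical translates of one another, keep only one highest.

*Example 1.* Take the instance of [1] with $T=3$, $S_{\rm init}=\underline S=0$, $S_{\rm final}=\overline S=10$, $\overline C=6$, $\overline D=4$, $P^c=(3,5,7)$ and $P^d=(2,4,5)$. The list $\mathcal L_1$ contains the segment $E$ from $(0,0)$ to $(6,-18)$. One side of $E+A_2^c$ runs from $(6,-18)$ to $(12,-48)$ and is clipped at $(10,-38)$. Adding the endpoint $(0,0)$ of $A_3^c$ reproduces the clipped side in period 3. Its right end corresponds to the optimal schedule: buy 6, buy 4, and wait.

**Theorem 1.** *The union $U_t$ of the segments in $\mathcal L_t$ is contained in $R_t$ and dominates $R_t$.*

*Proof.* We have $U_0=R_0$. Assume the claim for $t-1$, and put $W=\operatorname{clip}(U_{t-1}+(A_t^c\cup A_t^d))$. By (2), $W$ is contained in $R_t$ and dominates it. By Lemma 1, the union of the segments listed in step (a) is contained in $W$ and dominates it. Step (b) removes only segments dominated by one that is kept. □

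### 2.2 Counting Segments

**Lemma 2.** *Every list $\mathcal L_t$ has $O(T^5)$ segments.*

*Proof.* A side of $E+A$ is a translate of $E$ or of $A$. By induction, every slope in $\mathcal L_t$ is therefore $0$ or the negative of one of the $2T$ prices.

The abscissa of an endpoint of a side is that of an endpoint of $E$, plus $0$, $\overline C$ or $-\overline D$. Clipping creates endpoints only at $\underline S$ and $\overline S$. By induction, all endpoints in $\mathcal L_t$ have abscissas in

$$G_t=\big\{\,b+i\overline C-j\overline D:\ b\in\{S_{\rm init},\underline S,\overline S\},\ \ i,j\in\{0,\dots,t\}\big\}.$$

After step (b), no two segments have the same slope and the same two end abscissas. Thus $|\mathcal L_t|\le(2T+1)|G_t|^2\le 9(2T+1)(T+1)^4$. □

The main result of [1] follows.

**Corollary 1.** *For arbitrary prices, one can find an optimal solution of the lossless problem (1), or show that it is infeasible, in polynomial time. The algorithm uses $O(T^6\log T)$ arithmetic operations and comparisons.*

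*Proof.* Step (a) lists at most $8|\mathcal L_{t-1}|$ segments, and step (b) is done by sorting, so Lemma 2 gives the operation count. By Theorem 1, the optimal value is the greatest height at $S_{\rm final}$ of a segment of $\mathcal L_T$, and (1) is infeasible if no segment covers that abscissa.

To recover a schedule, store with each segment the side it came from. One subtraction splits a point of $e+A$ or $E+a$ into a point of $A$, which is the last action, and a point of $E$, from which we continue backward.

For the bit size, scale the energy data and the prices to integers. All slopes are then integers, so addition and clipping keep all endpoints integral. The endpoints lie in the sets $R_t$, where heights are at most $T\max\{\overline C,\overline D\}\max_t\{|P_t^c|,|P_t^d|\}$ in absolute value. Hence all numbers have polynomial length. □

## 3 Polyhedral Results

Step (b) compares segments that differ only in their intercept. We can therefore regard the rest of a segment's description as a node, and its intercept as the value of a path to that node. We do this for a general linear objective, which also yields the convex hull.

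Let $K=\mathcal T\times\{c,d\}$, and for $k\in K$ define

$$(x_k,y_k,J_k)=\begin{cases}(c_t,\ u_t,\ [0,\overline C]) & \text{if } k=(t,c),\\ (-d_t,\ v_t,\ [-\overline D,0]) & \text{if } k=(t,d).\end{cases}$$

Consider the objective $\sum_{k\in K}(p_kx_k+q_ky_k)$. Objective (1a) is the case $p_{(t,c)}=-P_t^c$, $p_{(t,d)}=-P_t^d$ and $q=0$. The action segments become $A_k=\{(x,p_kx+q_k):x\in J_k\}$. The proof of Theorem 1 applies unchanged to these segments, and it also applies when step (b) is omitted.

**The graph.** Put $p_0=0$ and $\Sigma=[\underline S,\overline S]$. The nodes are a terminal $\mathfrak t$ and the triples $(t,I,k)$, where $0\le t\le T$, $k\in K\cup\{0\}$, and $I$ is a nonempty closed interval with ends in $G_t$. The start node is $\mathfrak s=(0,\{S_{\rm init}\},0)$.

For each node $(t-1,I,k)$ with $t\in\mathcal T$, and each $\ell\in\{(t,c),(t,d)\}$, add the following outgoing arcs whenever the interval in the head is nonempty. Parallel arcs are allowed.

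| One arc for each | Head | Gain |
|---|---|---|
| end $\delta$ of $J_\ell$ | $(t,\ (I+\delta)\cap\Sigma,\ k)$ | $q_\ell+(p_\ell-p_k)\delta$ |
| end $\sigma$ of $I$ | $(t,\ (\sigma+J_\ell)\cap\Sigma,\ \ell)$ | $q_\ell+(p_k-p_\ell)\sigma$ |

As in Lemma 2, these intervals have their ends in $G_t$. Finally, join each node $(T,I,k)$ with $S_{\rm final}\in I$ to $\mathfrak t$ by an arc of gain $p_kS_{\rm final}$. The graph is acyclic, has $O(T^6)$ nodes, and has out-degree at most 8. Only its gains depend on $(p,q)$.

**Theorem 2.** *The graph has an $\mathfrak s$–$\mathfrak t$ path if and only if (1) is feasible. In that case, for every $(p,q)$, the largest gain of such a path equals the maximum of $\sum_k(p_kx_k+q_ky_k)$ subject to (1b)–(1g). Negating the gains thus turns (1) into a shortest path problem.*

*Proof.* Let a path from $\mathfrak s$ to $(t,I,k)$ with gain $\alpha$ represent the segment $E=\{(s,\alpha+p_ks):s\in I\}$. The empty path represents $R_0$. The sides of $E+A_\ell$ are the graphs of

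$$\alpha+p_k(s-\delta)+p_\ell\delta+q_\ell\ \text{ on } I+\delta,\qquad \alpha+p_k\sigma+p_\ell(s-\sigma)+q_\ell\ \text{ on } \sigma+J_\ell.$$

Their intercepts are $\alpha$ plus the gains in the table. By induction, the paths with $t\le T$ arcs starting at $\mathfrak s$ represent exactly the segments produced by $t$ rounds of step (a). An arc into $\mathfrak t$ converts the intercept into the height at $S_{\rm final}$. Now apply Theorem 1 with step (b) omitted. □

The gain of an arc $r$ is linear in the objective. Write it as $(p,q)\cdot g_r$, where $g_r\in\mathbb R^{4T}$ does not depend on $(p,q)$. Let $F$ be the polytope of nonnegative unit $\mathfrak s$–$\mathfrak t$ flows. We use the standard fact that, in an acyclic graph, the vertices of $F$ are the incidence vectors of the $\mathfrak s$–$\mathfrak t$ paths. Following the usual passage from a dynamic program to a formulation [12], consider

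$$\varphi\in F,\qquad (x,y)=\sum_r\varphi_r g_r,\qquad \text{(1b) and (1c)}. \tag{3}$$

**Corollary 2.** *System (3) has $O(T^6)$ variables and constraints and projects onto the convex hull of the feasible set of (1). It is perfect: $u$ and $v$ are binary at each of its vertices.*

*Proof.* The size bound is that of the graph. Let $Z$ be the convex hull of the vectors $(x,y)$ feasible in (1), and let $Z'=\{\sum_r\varphi_rg_r:\varphi\in F\}$. Both sets are compact and convex. By Theorem 2, either both are empty or every linear function has the same maximum on both. Hence $Z=Z'$. In (1) and in (3), $s$ is the same affine function of $x$, which proves the projection claim.

All variables in (3) are affine functions of $\varphi$, so at a vertex $\varphi$ is a path. The variable $y_\ell$ is the total flow on the arcs built with $\ell$. These arcs all belong to one period, so a path uses at most one of them. □

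## 4 Discussion and Conclusion

The lossless problem is polynomial because the forward recursion creates no slopes other than those of the actions, and only polynomially many endpoint abscissas. This gives the polynomial algorithm, the shortest path reformulation and the perfect formulation of [1] without describing any vertex of (1). Our aim was a simpler proof, and we make no claim to a faster algorithm. The refinements for special prices and the experiments in [1] are separate from these results and are not revisited here.

The argument of Section 2 also covers the following cases. For models of this generality treated through extreme points, see [4, 5].

- **All final levels at once.** The lists do not depend on $S_{\rm final}$, so $\mathcal L_T$ gives the optimal profit as a function of the final level.
- **Time-dependent storage bounds.** In Lemma 2, $b$ then ranges over at most $2T+1$ values instead of three, and the lists remain polynomial.
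- **More action segments.** Suppose the actions of each period form a finite union of given segments, and all their end abscissas lie in one common set of $h$ numbers. Then $G_T$ is replaced by a set of $O(T^h)$ numbers, and every nonzero slope is still the slope of an input segment. The algorithm is therefore polynomial for fixed $h$. This includes time-independent minimum rates, and continuous piecewise linear revenues with a fixed number of time-independent breakpoints.

The count does not extend to arbitrary time-dependent charge and discharge limits, or to leakage proportional to the level. In both cases the set that replaces $G_T$ can be exponentially large, and we prove nothing about their complexity.
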